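# LIMITS TO THE CHOICE OF NORMS IN THE CONDITION NUMBER FOR TWO-SIDED LINEAR INEQUALITIES AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's relative error bound for linear inequalities holds for every monotonic norm of the residual. We study how far the choice of norms can lower its condition number for two-sided systems $l\le Gx\le u$, where $G$ has full column rank and the bound must hold for all $l,u$ for which the system is solvable. The best condition number is bounded on a family of real matrices if and only if both the optimally scaled circuit imbalance and the branch-depth of the rows are bounded. A norm of one explicit form, suitably weighted, achieves at most twice the cube of the value given by any other norm. For integer matrices with bounded subdeterminants, the only obstruction is a long chain of variables with bounded successive differences. For solvable linear programs with two-sided constraints we give a lower bound valid in all such norms.

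AMS (MOS) Subject Classifications: 15A39, 90C05, 65F35, 05B35

Key Words: Linear inequalities, condition number, monotonic norm, circuit imbalance, branch-depth

## SIGNIFICANCE AND EXPLANATION

A large condition number may only mean that errors and residuals are measured in unsuitable norms. For constraints with both upper and lower bounds, we identify the families of problems in which better norms remove all growth with problem size. Scheduling with limits on the change between periods is a family in which they cannot.

## 1. Introduction

The condition number $\|E^{-1}\|\,\|E\|$ of a nonsingular system $Ex=g$ depends on the norms. Its infimum over weighted $\infty$-norms is the spectral radius of $|E^{-1}||E|$ [1], and it equals one if $x$ is measured by $\|Ex\|$.

Mangasarian [9] extended the condition number to inequalities $Ax\le b$. Let $\beta$ be a monotonic norm for residuals and $\gamma$ any norm for errors. Let $\mu_{\beta\gamma}(A)$ be the least constant in Hoffman's bound [7]
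$$\min_{Ap\le b}\|x-p\|_\gamma\le\mu_{\beta\gamma}(A)\,\|(Ax-b)_+\|_\beta ,\tag{1}$$
required for all $x$ and all $b$ for which the system is solvable. Put
$$\nu_{\beta\gamma}(A)=\mu_{\beta\gamma}(A)\max_{\|x\|_\gamma=1}\|Ax\|_\beta .$$
The argument of [9, Theorem 2] gives, for a nearest solution $p$ and $(-b)_+\ne0$,
$$\frac{\|x-p\|_\gamma}{\|p\|_\gamma}\le\nu_{\beta\gamma}(A)\,\frac{\|(Ax-b)_+\|_\beta}{\|(-b)_+\|_\beta}.\tag{2}$$
The condition numbers of [9] use particular constants satisfying (1), so our lower bounds apply to them.

We ask how much can be gained in (2) by choosing $\beta$ and $\gamma$. Strongly stable inequalities behave like equations. If $A$ has full column rank and $Ax^0<0$, take $\|r\|_\beta=\max_i|r_i/(Ax^0)_i|$ and $\|x\|_\gamma=\|Ax\|_\beta$. A step along $x^0$ then shows that $\nu_{\beta\gamma}(A)\le1$. We therefore turn to two-sided systems
$$l\le Gx\le u,\tag{3}$$
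where $G$ is a real $m\times n$ matrix of rank $n$ with no zero row and $m\ge2$. The *best condition number* $\nu^*(G)$ is the infimum of $\nu_{\beta\gamma}(A)$ for $A=\binom{G}{-G}$, over all monotonic $\beta$ and all $\gamma$.

The closest earlier results keep the type of norm fixed. For Euclidean norms, Peña, Vera and Zuluaga [12] identify the Hoffman constant of (3) with the largest norm of a basis inverse. Dadush, Huiberts, Natura and Végh [3] determine the best value under diagonal scaling, up to a factor of order $m$, by the scaled circuit imbalance $\kappa^*$. That factor leaves open when the condition number is independent of size. Briański et al. [2] characterize by depth parameters the rational matrices whose integral circuit vectors have bounded $1$-norm. For a single linear map, Friedland [5] expresses the infimum over absolute norms as a joint spectral radius.

We determine $\nu^*$ up to fixed powers, with no factor depending on $m$ or $n$ (Theorem 1). We then show that chains force it to be large (Theorem 2) and characterize the families on which it is bounded (Theorem 3 and Corollary 1). Section 4 treats linear programs.

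We use the following notation. A norm $N$ is monotonic if $|r|\le|r'|$ implies $N(r)\le N(r')$. For $X\subseteq[m]=\{1,\dots,m\}$, its complement is $\bar X$ and its indicator vector is $e_X$. The vector $y_X$ is $y$ with the entries outside $X$ set to zero. Let $W$ be the range of $G$ and $M$ the matroid of its rows [11]. A *circuit* is a minimal dependent set of rows. A *cocircuit* is a minimal support of a nonzero vector of $W$. For a basis $B$ of rows, the *tableau* $T^B$ is the $m\times m$ matrix sending $r$ to the vector $y\in W$ with $y_B=r_B$. Submatrices are written $T[I,J]$. The following facts are standard.

**(a)** Column $j\in B$ of $T^B$ has a cocircuit as its support. For $i\notin B$, the support of row $i$ together with $i$ is a circuit. Every cocircuit arises in this way for each of its elements $j$, and every circuit for each of its elements $i$.

**(b)** Let $T=T^B$, $I\subseteq\bar B$ and $J\subseteq B$, with $T[I,J]$ square and nonsingular. Pivoting gives the tableau $T'$ of $(B\setminus J)\cup I$. It satisfies $\operatorname{rank}(T'-T)\le|I|$, $T'[J,I]=T[I,J]^{-1}$, and
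$$T'_{ij}=T_{ij}-T[i,J]\,T[I,J]^{-1}\,T[I,j]\qquad(j\in B\setminus J).$$

**(c)** The connectivity $\lambda(X)=\operatorname{rank}G_X+\operatorname{rank}G_{\bar X}-n$ is symmetric, submodular and the same for the dual matroid. For every tableau $T$ it equals $\operatorname{rank}T[X,\bar X]+\operatorname{rank}T[\bar X,X]$.

**(d)** Every tableau of a minor of $M$ is a submatrix of a tableau of $G$.

The *circuit imbalance* $\kappa(G)$ is the largest modulus of an entry of a tableau. By (b), every nonzero entry has modulus at least $1/\kappa(G)$. The infimum of $\kappa$ over row scalings is $\kappa^*(G)$.

## 2. Best Condition Number for a System of Two-Sided Inequalities

We first remove the right-hand sides from the problem. For a monotonic norm $N$ on $R^m$ let
$$\nu(N)=\max\{N(y)/N(y_B): 0\neq y\in W,\ B\text{ a basis}\}.\tag{4}$$
Thus $N(T^Br)\le\nu(N)N(r)$. The next lemma extends the Euclidean identity of [12].

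**Lemma 1.** $\nu^*(G)=\inf_N\nu(N)$. In particular, $\nu^*$ is unchanged when rows are multiplied by nonzero numbers.

*Proof.* Given $\beta$ and $\gamma$, put $N(r)=\|(r,r)\|_\beta$. Let $y=Gx$ and let $B$ be a basis. Take $l_i=u_i=0$ on $B$, and $u_i=-l_i=|y_i|$ elsewhere. The only solution of (3) is $0$, and the residual of $x$ has norm at most $N(y_B)$. By (1), $N(y)=\|Ax\|_\beta\le\nu_{\beta\gamma}(A)N(y_B)$.

Conversely, given $N$, put $\|x\|_\gamma=N(Gx)$ and $\|(r,r')\|_\beta=N(\max\{|r|,|r'|\})$. Then $A$ has norm one. Let $S\neq\emptyset$ be the solution set, and let $r_i$ be the amount by which $x$ violates the bounds on row $i$. The distance from $x$ to $S$ equals $c^Tx-\max_{p\in S}c^Tp$ for some $c$ of dual norm at most one.

A basic optimal dual solution of this linear program gives $c=G_B^T\pi$ and bounds the distance by $\sum_{i\in B}|\pi_i|r_i$. This sum equals $c^Tv$, where $(Gv)_i=\operatorname{sign}(\pi_i)r_i$ on $B$. Finally $c^Tv\le N(Gv)\le\nu(N)N(r)$. □

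**Remark 1.** For (3), a sharper derivation of (2) can gain at most a factor of two. Suppose (2) always holds with a constant $\nu'$. Translate $x$ and the bounded solution set by $\tau v$ and let $\tau\to\infty$. This gives $\mu_{\beta\gamma}(A)\|(-Av)_+\|_\beta\le\nu'\|v\|_\gamma$. Adding the inequalities for $v$ and $-v$ gives $\nu_{\beta\gamma}(A)\le2\nu'$.

We also need a weighted form of an inequality of Lemos and Oxley [8], for which we include a proof.

**Lemma 2.** In a connected matroid with at least two elements, nonnegative weights $x,w$ satisfy
$$\sum_ix_iw_i\le\Big(\max_C\sum_{i\in C}x_i\Big)\Big(\max_D\sum_{i\in D}w_i\Big),$$
where $C$ ranges over circuits and $D$ over cocircuits.

*Proof.* Fix an element $o$. Let $a$ be the largest $x$-weight of $C\setminus\{o\}$ with $o\in C$, and $b$ the largest $w$-weight of $D\setminus\{o\}$ with $o\in D$. Since $ab+x_ow_o\le(a+x_o)(b+w_o)$, it suffices to show $\sum_{i\ne o}x_iw_i\le ab$. We use induction on the number of elements; the sum is empty when only $o$ remains.

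Take a cocircuit $D\ni o$, and subtract from $x$ on $D\setminus\{o\}$ its least value $\varepsilon$ there. The sum falls by at most $\varepsilon b$. Every circuit through $o$ meets $D\setminus\{o\}$, so $a$ falls by at least $\varepsilon$. Some $i\neq o$ now has $x_i=0$. Deleting or contracting $i$ preserves connectedness [11, Theorem 4.3.1], and neither operation increases $a$ or $b$. The original sum is therefore at most $\varepsilon b+(a-\varepsilon)b$. □

**Definition 1.** Let $\rho(G)$ be the largest rank of $T^B[C,D]$ over all bases $B$, circuits $C$ and cocircuits $D$. Put $\rho=1$ if there is no circuit.

This number is unchanged by row scaling. A basis containing all but one element of $C$ exhibits an identity submatrix, so
$$|C\cap D|\le\rho+1.\tag{5}$$

**Theorem 1.** For $G$ as in (3),
$$\max\{\kappa^*,(\rho/2)^{1/4}\}\le\nu^*\le4\kappa^*\rho^3.\tag{6}$$
Moreover, let $N$ be any monotonic norm and put $\omega_i=N(e_i)$. Then the *circuit norm*
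$$N_\omega(r)=\max\Big\{\sum_{i\in X}\omega_i|r_i| : X\text{ a circuit or a singleton}\Big\}$$
satisfies $\nu(N_\omega)\le2\nu(N)^3$.

**Remark 2.** Up to this power, only $m$ weights remain to be chosen. We do not claim that $N_\omega$ is easy to evaluate.

*Proof of Theorem 1.* Let $\Psi$ be the maximum of $1$ and of the sums $\sum_{i\in C}|(T^B\tau)_i|$, over all $B,C,D$ and all vectors $\tau$ with $|\tau|\le e_D$. We claim that the circuit norm $N_1$ with unit weights satisfies
$$\nu(N_1)\le\Psi.\tag{7}$$
Tableaux are block diagonal over the components of $M$, and $N_1$ is the maximum of its values on the components. So we may assume that $M$ is connected with at least two elements. For suitable signs $\sigma$,
$$\sum_{i\in C}|(T^Br)_i|=w^Tr,\qquad w^T=\sigma^TT^B[C,[m]].$$
For every cocircuit $D$ we have $\sum_{j\in D}|w_j|\le\Psi$. Lemma 2 gives $w^Tr\le\Psi N_1(r)$, which proves (7).

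By (a) and (5), each row and column of $T^B[C,D]$ has at most $\rho+1$ nonzero entries. At most $\rho$ rows span its row space, so it has at most $\rho(\rho+1)$ nonzero columns. Hence $\Psi\le\kappa\rho(\rho+1)^2\le4\kappa\rho^3$. Taking the infimum over scalings gives the upper bound in (6).

Now let $\nu=\nu(N)$, and scale the rows and the norm so that $N(e_i)=1$ for all $i$. Every column of a tableau has norm at most $\nu$, so $\kappa\le\nu$.

For a cocircuit $D$, take $y\in W$ with support $D$ whose smallest nonzero modulus is $y_j=1$. By (a) it is a column of a tableau, so
$$N(e_D)\le N(y)\le\nu.\tag{8}$$
For a circuit $C$, let $i$ have the smallest coefficient in modulus in the dependency on $C$, and take $B\supseteq C\setminus\{i\}$. The entries of row $i$ of $T^B$ on $C\setminus\{i\}$ have modulus at least one. Changing the signs of $r$ does not change $N(r)$, so $\sum_{j\in C\setminus\{i\}}|r_j|\le\nu N(r)$. Thus
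$$\sum_{j\in C}|r_j|\le2\nu N(r).\tag{9}$$
Applying (9), (4) and (8) in turn gives $\Psi\le2\nu^3$. By (7), this proves the assertion on $N_\omega$.

Finally, choose independent random signs $\tau$ on $D$. Each nonzero row $i$ of $T^B[C,D]$ has an entry of modulus at least $1/\nu$, so the mean of $|(T^B\tau)_i|$ is at least $1/\nu$. There are therefore at most $\nu\Psi\le2\nu^4$ nonzero rows, and $\rho\le2\nu^4$. □

**Example 1.** General norms can do much better than scaling. Let $G$ be block diagonal. Its first block is $I_k$ with a row of ones appended, and its second is a column of $k$ ones. The maximum of the $1$-norm on the first block and the $\infty$-norm on the second gives $\nu^*\le2$.

In a weighted $p$-norm, omitting the row of largest weight from a basis of the first block gives $\nu(N)\ge k^{1-1/p}$. Taking the row of least weight as the basis of the second gives $\nu(N)\ge k^{1/p}$. So every weighted $p$-norm has $\nu(N)\ge\sqrt k$.

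**Definition 2.** A *chain of length $t$* consists of a basis $B$ and distinct indices $j_1,\dots,j_t\in B$ and $i_1,\dots,i_{t-1}\notin B$, such that $T^B_{i_aj_b}\ne0$ exactly when $b\in\{a,a+1\}$.

Such a chain exists exactly when $M$ has the fan matroid $M(F_t)$ as a minor [6, Proposition 3.12].

**Theorem 2.** If $G$ has a chain of length $t$, then $\nu^*(G)\ge\sqrt{t-1}$. If the rows of $G$ are the forms $x_1,\dots,x_t$ and $x_2-x_1,\dots,x_t-x_{t-1}$, then
$$\sqrt{t-1}\le\nu^*(G)\le3+\sqrt{2t}.$$

*Proof.* Let $t\ge2$, $I=\{i_a\}$, $J=\{j_a\}$ and $\nu=\nu(N)$. Scale the rows so that vectors $y\in W$ vanishing on $B\setminus J$ satisfy $y_{i_a}=y_{j_{a+1}}-y_{j_a}$. The choice $y_{j_a}=(-1)^a$ gives $2N(e_I)\le\nu N(e_J)$.

Adding either $j_1$ or $j_t$ to $(B\setminus J)\cup I$ gives a basis. Hence the vectors with $y_{j_a}=a-1$ and with $y_{j_a}=a-t$ both have norm at most $\nu N(e_I)$. Subtracting them gives $(t-1)N(e_J)\le2\nu N(e_I)$. So $\nu^2\ge t-1$.

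For the upper bound, take $N(r)=\max\{\|r_J\|_\infty,\|r_I\|_1/\sqrt{2t}\}$ and suppose $N(y_B)\le1$. The differences in the basis $B$ split $1,\dots,t$ into intervals, each containing one basic variable. Let $\sigma_k$ be the total variation of $x$ on interval $k$, so that $\sum\sigma_k\le\sqrt{2t}$. On that interval $|x_a|\le1+\sigma_k$. The jump to the next interval is at most $2+\sigma_k+\sigma_{k+1}$. Thus $\|y_I\|_1\le2t+3\sqrt{2t}$ and $N(y)\le3+\sqrt{2t}$. □

## 3. Systems with a Bounded Best Condition Number

We use the branch-depth of DeVos, Kwon and Oum [4]. It is the least $d$ for which the rows are the leaves of a rooted tree of height at most $d$ with this property: $\lambda(X)\le d$ whenever $X$ is the set of leaves below some collection of children of one node.

**Theorem 3.** Let $G$ be as in (3) and let $d$ be the branch-depth of its rows. Then
$$\kappa^*\le\nu^*,\qquad d\le(3\nu^*)^{48(\nu^*)^2},\qquad \nu^*\le4\kappa^*\big(11d^2(\kappa^*)^4\big)^{3d}.\tag{10}$$
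Hence $\nu^*$ is bounded on a family of such matrices if and only if both $\kappa^*$ and $d$ are bounded.

**Remark 3.** The point of (10) is that $m$ and $n$ do not occur. The growth rates are not claimed to be sharp.

The proof needs two lemmas about $\rho$.

**Lemma 3.** If the branch-depth is $d$ and $\kappa=\kappa(G)$, then $\rho\le(11d^2\kappa^4)^d$.

*Proof.* For the leaf set $U$ of each node, we bound $\operatorname{rank}T^B[C\cap U,D\cap U]$ uniformly in $B,C,D$. At a leaf the bound is one. Suppose $R\ge1$ is a bound for the children of a node, and call their leaf sets *blocks*. We show that $11d^2\kappa^4R$ is a bound for the node.

Fix $B,C,D$. Choose a largest nonsingular submatrix $T^B[I,J]$, possibly empty, such that $I\subseteq U\setminus B$, $J\subseteq U\cap B$ and no block meets both $I$ and $J$. By (c), $|I|\le d$. Pivot on it and call the new tableau $T$. At most $2d$ blocks meet $I\cup J$. Let $V$ be the union of the others, so that $\lambda(V)\le d$.

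If $i$ and $j$ lie in different blocks of $V$, then $T_{ij}=0$. Otherwise, by (b), they could be added to $I$ and $J$.

Join distinct $i,j\in V$ when $T_{ij}\ne0$, and call the components of this graph *pieces*. Each piece lies in one block. A piece $K$ *receives* if $T[K,\bar V]\ne0$, and *sends* if $T[\bar V,K]\ne0$. We make three counts.

*(i) $D$ meets at most $d+1$ pieces that do not receive.* Let $y\in W$ have support $D$. For such a piece $K$, the vector $Ty_K\in W$ agrees with $y_K$ on $V$. Its part on $\bar V$ lies in the column space of $T[\bar V,V]$, which has dimension at most $d$. Given $d+1$ such pieces meeting $D$, some nontrivial combination of these vectors vanishes on $\bar V$. Its support is a nonempty subset of $D$ within those pieces. By minimality it is all of $D$.

*(ii) $C$ meets at most $d+1$ pieces that do not send.* Let $z$ be the dependency with support $C$, so that $z^TT=0$. For such a piece $K$, the row $z_K^TT$ vanishes on $V$. Its part on $\bar V$ lies in the row space of $T[V,\bar V]$. Given $d+1$ such pieces meeting $C$, some nontrivial combination of the $z_K$ is a dependency. Minimality applies as before.

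*(iii) At most $2d^2\kappa^4$ pieces both send and receive.* Choose at most $d$ columns spanning the column space of $T[V,\bar V]$, and at most $d$ rows spanning the row space of $T[\bar V,V]$. Each piece in question has $T[K,j_0]\ne0$ and $T[i_0,K]\ne0$ for some chosen column $j_0$ and chosen row $i_0$. Fix this pair.

In each corresponding piece take a shortest path $i_1,j_1,\dots,i_h,j_h$ with $T_{i_1j_0}\ne0$ and $T_{i_0j_h}\neq0$. Its rows $I_K$ and columns $J_K$ form a nonsingular bidiagonal matrix, and the $(j_h,i_1)$ entry of the inverse is nonzero. On this path, column $j_0$ is nonzero only at $i_1$, and row $i_0$ only at $j_h$. By (b),
$$\tau_K=T[i_0,J_K]\,T[I_K,J_K]^{-1}\,T[I_K,j_0]$$
is therefore a product of three nonzero tableau entries. Thus $|\tau_K|\ge\kappa^{-3}$.

We may pivot on any collection of these paths at once. This changes $T_{i_0j_0}$ to $T_{i_0j_0}-\sum\tau_K$, whose modulus is at most $\kappa$. Comparing the collection of positive $\tau_K$ with the collection of negative ones gives $\sum|\tau_K|\le2\kappa$. So there are at most $2\kappa^4$ pieces for each pair, which proves (iii).

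The matrix $T[C\cap V,D\cap V]$ is block diagonal over the pieces. By the three counts it is nonzero on at most $2d+2+2d^2\kappa^4$ blocks, each contributing rank at most $R$. By (c), restoring a block that meets $I\cup J$ adds at most $R+d$ to the rank. Undoing the pivot adds at most $d$. The total is at most
$$(2d+2+2d^2\kappa^4)R+2d(R+d)+d\le11d^2\kappa^4R.\qquad\square$$

For the converse we use three published results. Recall that the branch-width of $M$ is the minimum, over cubic trees with the rows as leaves, of the largest value of $\lambda(X)+1$, where $X$ is the set of leaves on one side of an edge.

**(A)** (Oum and Seymour [10, Section 5].) Call $Z$ *well-linked* if $\lambda(X)\ge\min\{|Z\cap X|,|Z\setminus X|\}$ for all $X$. If there is no well-linked set of size $k$, the branch-width is at most $k+1$.

**(B)** (Tutte's linking theorem [11, Section 8.5].) For disjoint sets $X,Y$ there is a minor on $X\cup Y$ in which the connectivity of $X$ equals $\min\{\lambda(U):X\subseteq U\subseteq\bar Y\}$.

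**(C)** (Gollin, Hendrey, Mayhew and Oum [6, Theorem 1.2].) A matroid of branch-width at most $w$ with no $M(F_t)$ minor has branch-depth less than $3(3w)^{2t}$.

The next proof contracts circuits one after another, as is done for contraction-depth in [4].

**Lemma 4.** The branch-width of $M$ is at most $12(\rho+1)^2$.

*Proof.* Put $b=2\rho+1$ and $k=3b(b+2)=12(\rho+1)^2-3$. By (A), it suffices to refute the existence of a well-linked set $Z$ of size $k$. Call $X$ *light* if $|X\cap Z|\le k/2$. A light set satisfies $|X\cap Z|\le\lambda(X)$.

*Claim. Some circuit lies in no light set of connectivity at most $b$.*

Suppose not. Call a light set $Q$ *closed* if every light proper superset has larger connectivity. Every light set lies in a closed set of no larger connectivity.

If $Q$ is closed and $3\lambda(Q)<k$, then $M/Q$ is connected. Indeed, a separation $X,Y$ of $M/Q$ would give $\lambda(Q\cup X)\le\lambda(Q)$ and $\lambda(Q\cup Y)\le\lambda(Q)$. Neither union could be light, so their complements $Y$ and $X$ would be light. Each of $Q,X,Y$ would then contain at most $\lambda(Q)$ elements of $Z$, which is impossible.

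We construct closed sets $Q_0\subset\dots\subset Q_{b+1}$ with $\lambda(Q_i)\le ib$. Each $M/Q_i$ is then connected. Let $K_i$ be the space of dependencies of $M/Q_i$. It is nonzero and is spanned by its *circuit vectors*, the nonzero vectors of minimal support. We also construct proper subspaces $P_i\subset K_i$ with the following property.

> (∗) The support of each circuit vector in $K_i\setminus P_i$ lies in a circuit of $M$ that meets every $Q_a\setminus Q_{a-1}$, $1\le a\le i$.

Start with a closed $Q_0$ of connectivity zero and $P_0=\{0\}$. Given $Q_i$ and $P_i$, choose a circuit vector $c\in K_i\setminus P_i$, with support $\Gamma$. By assumption $\Gamma$ lies in a light set $Y$ with $\lambda(Y)\le b$. The union $Q_i\cup Y$ is light and has connectivity at most $(i+1)b$. Extend it to a closed set $Q_{i+1}$ without raising the connectivity.

Work in $M/Q_i$, that is, with rows modulo the span of $Q_i$. Let $L$ be the component containing $\Gamma$ of the restriction to $Q_{i+1}\setminus Q_i$. Let $L'$ be the rest of that set. For $z\in K_{i+1}$ there is a unique decomposition
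$$-\sum_jz_jG_j=v(z)+v'(z),\qquad v(z)\in\operatorname{span}L,\quad v'(z)\in\operatorname{span}L'.$$
Put $P_{i+1}=\ker v$. This is a proper subspace. Otherwise the part on $L$ of every dependency in $K_i$ would itself be a dependency, and $M/Q_i$ would be disconnected.

To verify (∗), let $z\in K_{i+1}$ be a circuit vector with $v=v(z)\ne0$. The vectors $L\cup\{v\}$ form a connected matroid, so some circuit through $v$ meets $\Gamma$. From the elements of this circuit outside $\Gamma\cup\{v\}$, choose a minimal set $J$ with $v\in\operatorname{span}(\Gamma\cup J)$. Then $J$ is independent modulo $\operatorname{span}\Gamma$, and $v\notin\operatorname{span}J$.

The representations of $v$ on $\Gamma\cup J$ thus form a line $y+\tau c$, where $y_\Gamma$ is not a multiple of $c$. At least two values of $\tau$ make a coordinate in $\Gamma$ vanish, and both give independent supports. Combine each with $z$ and with one fixed representation of $v'(z)$ on an independent subset of $L'$. The results are circuit vectors of $K_i$, since $z$ is a circuit vector and the added support is independent. They differ by a nonzero multiple of $c$, so one lies outside $P_i$. Its support meets $L$, and (∗) for $i$ gives (∗) for $i+1$.

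We obtain a circuit meeting all $b+1$ sets $Q_i\setminus Q_{i-1}$. Let $Y$ be a light set containing it with $\lambda(Y)\le b$. Submodularity and the closedness of $Q_{i-1}$ give
$$\lambda(Y\cap Q_i)-\lambda(Y\cap Q_{i-1})\ge\lambda\big(Q_{i-1}\cup(Y\cap Q_i)\big)-\lambda(Q_{i-1})\ge1.$$
The set $Y\cup Q_{b+1}$ is light, so in the same way $\lambda(Y)\ge\lambda(Y\cap Q_{b+1})\ge b+1$. This contradiction proves the claim.

Let $C$ be a circuit given by the claim. The dual matroid is also real and has the same $\lambda$, so there is a cocircuit $D$ with the same property.

Suppose $C\setminus D\subseteq U\subseteq\bar D$ and $\lambda(U)\le\rho$. Since $\bar U$ contains $D$, it is not light, so $U$ is light. By (5), $U\cup C$ is then light with connectivity at most $b$, contrary to the choice of $C$.

By (B), there is therefore a minor on $C\cup D$ in which $C\setminus D$ has connectivity greater than $\rho$. Take a basis of this minor that extends a basis of $D$. Its tableau has $T[D,C\setminus D]=0$, so $\operatorname{rank}T[C\setminus D,D]>\rho$ by (c). In view of (d), this contradicts Definition 1. □

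*Proof of Theorem 3.* The first and third inequalities follow from Theorem 1 and from Lemma 3, applied to all row scalings. By Theorem 1 and Lemma 4, the branch-width is at most $108(\nu^*)^8$. By Theorem 2 there is no chain of length $t=\lfloor(\nu^*)^2\rfloor+2\le3(\nu^*)^2$. Now (C) gives
$$d<3\big(324(\nu^*)^8\big)^{6(\nu^*)^2}\le(3\nu^*)^{48(\nu^*)^2}.\qquad\square$$

**Corollary 1.** Consider a family of integer matrices as in (3) whose $n\times n$ subdeterminants have modulus at most a fixed $\Delta$. Then $\nu^*$ is bounded on the family if and only if the lengths of chains are bounded.

*Proof.* Necessity is Theorem 2. For sufficiency, Cramer's rule gives $\kappa\le\Delta$, and the matroids are representable over $GF(p)$ for a fixed prime $p>\Delta$. Matroids over a fixed finite field with no $M(F_t)$ minor have bounded branch-depth [6, Corollary 1.3]. Apply Theorem 3. □

**Example 2.** Even for $\Delta=1$, the number $\nu^*$ can be exponential in the length of the longest chain. Let $\Gamma_0$ be an edge with two terminals. Form $\Gamma_k$, with terminals $1$ and $4$, by replacing each of the edges $12,13,23,24,34$ by a copy of $\Gamma_{k-1}$. In the final graph add an edge $o$ between the terminals. Let $G$ have a row $x_a-x_b$ for each edge $ab$, with one variable fixed at zero.

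Selecting $12,23,34$ at every level and adding $o$ gives $3^k+1$ edges that form both a cycle and a minimal cut. By (5) and (6), $\nu^*\ge(3^k/2)^{1/4}$.

Now view a chain of length $t$ as the path $j_1,i_1,\dots,j_t$. Every copy of a $\Gamma_h$ has connectivity at most one. By (c), no two disjoint edges of the path leave that copy. So at most two path edges leave it, and a copy containing two path vertices contains an end of the path. There are at most $2k$ such copies.

Assign each path edge not incident with $o$ to the smallest copy containing both its ends. The edge leaves two of the five subcopies, so each copy is assigned at most five edges. Hence $2t-2\le10k+2$, that is, $t\le5k+2$.

## 4. Best Condition Number of a Linear Program

Consider the program
$$\min\{g^Tz: Hz\ge h,\ z\ge0\},\qquad H=\binom{G}{-G},\quad h=\binom{l}{-u}.\tag{11}$$
Following [9], its condition number is that of the matrix $A$ of the optimality conditions
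$$H^Ts\le g,\quad -Hz\le-h,\quad -z\le0,\quad -s\le0,\quad g^Tz-h^Ts\le0.\tag{12}$$
As in (1), this number refers to all right-hand sides for $A$. The last inequality of (12) is one-sided, but it restricts the choice of norms almost as much as a two-sided one.

**Theorem 4.** Let $G$ be as in (3), let $g\ne0$, and suppose (11) has a solution. Let $\hat G$ be $G$ with the row $g^T$ appended. Then, for every monotonic norm $\beta$ and every norm $\gamma$,
$$\nu_{\beta\gamma}(A)\ge\nu^*(\hat G)-1.$$

*Proof.* Write $\nu=\nu_{\beta\gamma}(A)$ and give the new row the index $0$. Let $N(r,r_0)$ be the $\beta$-norm of the vector having $r$ on both halves of the rows $-Hz$, $r_0$ on the last row, and zeros elsewhere. Let $\bar s$ be dual optimal. Fix a basis $B$ of $\hat G$ and a vector $y=\hat G\hat z$.

For $\varepsilon=\pm1$, choose right-hand sides for $A$ that impose
$$(Gz)_i=\varepsilon y_i\quad(i\in B\setminus\{0\}),\qquad \bar s+s\ge0,\qquad H^T(\bar s+s)\le g.$$
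If $0\in B$, impose also $g^Tz-h^Ts\le\varepsilon y_0$. Make the remaining right-hand sides nonnegative and so large that $(\varepsilon\hat z,0)$ is feasible.

The residual at the origin has norm at most $N(y_B)$. By (1), there is a solution $(z^\varepsilon,s^\varepsilon)$ with
$$N\big(Gz^\varepsilon,\ g^Tz^\varepsilon-h^Ts^\varepsilon\big)\le\nu N(y_B).$$
The optimality of $\bar s$ gives $h^Ts^\varepsilon\le0$.

If $0\notin B$, then $z^\varepsilon=\varepsilon\hat z$. Choosing $\varepsilon$ with $\varepsilon y_0\ge0$ gives $N(y)\le\nu N(y_B)$.

If $0\in B$, then $z^+$ and $-z^-$ both satisfy $(Gz)_i=y_i$ on $B\setminus\{0\}$, and $g^Tz^+\le y_0\le g^T(-z^-)$. So $\hat z$ is a convex combination of them, and $N(G\hat z,0)\le\nu N(y_B)$. Also $N(0,y_0)\le N(y_B)$.

In both cases $N(y)\le(\nu+1)N(y_B)$, and Lemma 1 completes the proof. □

By Theorems 2 and 4, a solvable program (11) with $g\neq0$ that bounds $n$ variables and their successive differences has condition number at least $\sqrt{n-1}-1$ in all such norms. The objective can cause the same growth when the constraints are well conditioned.

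**Corollary 2.** Let the rows of $G$ be $z_1,\dots,z_n$ and $z_2-z_1,\dots,z_n-z_1$, where $n\ge2$. Then $\nu^*(G)\le3$. Nevertheless, if $g>0$ and (11) has a solution, its condition number is at least $\sqrt n-1$ for every monotonic $\beta$ and every $\gamma$.

*Proof.* Every circuit of $G$ has at most four elements and coefficients $\pm1$. So the $\infty$-norm gives $\nu^*(G)\le3$.

Let $g_i$ be the least entry of $g$, and let $i$ also index the row $z_i$. In the basis of $\hat G$ formed by $z_i$ and all the differences, the tableau entry $(0,i)$ is $\sum_jg_j$. In the basis formed by $g^T$ and the $z_j$ with $j\ne i$, the entry $(i,0)$ is $1/g_i$. The product of these entries is at least $n$ and is unchanged by row scaling. Hence $\kappa^*(\hat G)\ge\sqrt n$. Apply Theorems 1 and 4. □
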